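\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\DeclareMathOperator{\E}{\mathrm{E}}
\newcommand{\Err}{\mathrm{Err}}

\title{Classical retrieval of small sets\\ within two probes of quantum retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of at most $n$ elements of $[m]$ is to be stored so that membership can be decided without error by $t$ adaptive bit probes. For fixed $n$ and $t$, quantum probes need space $m^{1/t+o(1)}$. For classical probes and large fixed $n$, the exponent of $m$ was known only to lie between about $1/t$ and about $2/t$. We show that $t\ge3$ classical probes need only $O(m^{1/(t-2)})$ bits for every fixed $n$, and $m^{1/(t-2)+o(1)}$ bits for $n=o(\log m)$. So for such sets quantum retrieval saves at most two probes. The dependence on $n$ in our bound is exponential.

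Our scheme stores dense strings, and we prove that it has to. For fixed $t$ and all $n$ above a constant depending on $t$, a classical scheme whose stored strings have at most $n(m/n)^{o(1)}$ ones needs $n(m/n)^{1/\lceil t/2\rceil-o(1)}$ bits. For large fixed $n$ we also determine, to within two probes, how the number of probes trades against the density of the memory.
\end{abstract}

\section{Introduction}

We wish to store a set $S\subseteq[m]$ of size at most $n$ (equivalently, an $m$-bit string of weight at most $n$) as a string $y_S\in\{0,1\}^s$. Every question ``Is $a\in S$?'' must be answered correctly after $t$ adaptive probes into $y_S$. Let $s(m,n,t)$ be the least $s$ for which this can be done with classical deterministic probes, and $s_Q(m,n,t)$ the least $s$ with exact quantum probes.

Dhamapurkar, Garg, Paraashar and Radhakrishnan~\cite{DGPR} recently showed that, for fixed $t$, the quantity $s_Q(m,n,t)$ equals $n(m/n)^{1/t}$ up to a logarithmic factor. They observed that no classical scheme has this dependence on $m$ once $n$ is large. The size of the advantage was left open. The known bounds allowed anything from a saving of one probe to a saving of half of the probes. Our main result settles this for small sets, up to one probe.

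\begin{theorem}\label{thm:main}
For all $m,n\geq1$ and $t\geq3$, we have
$\displaystyle s(m,n,t)\leq 2^{O(nt^2\log t)}\, m^{1/(t-2)}$.
\end{theorem}

\begin{remarks}
\begin{enumerate}
\item[(a)] Garg and Radhakrishnan~\cite{GR15} showed, for $t\geq 3$ and $n\geq4^t$, that
\begin{equation}\label{eq:GRlower}
s(m,n,t)=\Omega\left(m^{\frac1{t-1}\left(1-\frac{4^t}{n}\right)}\right).
\end{equation}
So the classical exponent $\alpha(t)=\sup_n\limsup_{m\to\infty}\log_m s(m,n,t)$ satisfies
\[ \frac1{t-1}\leq\alpha(t)\leq\frac1{t-2}. \]
The previous upper bound was $2/(t+1)$, for odd $t$~\cite{GR15}. We improve on it for all $t\geq6$.
\item[(b)] Since $s_Q(m,n,t)=\Omega(m^{1/t})$~\cite{RSV}, we obtain $s(m,n,t+2)=O(s_Q(m,n,t))$ for all fixed $n$ and $t$. For fixed $t$ and $n=o(\log m)$, the same holds up to a factor $m^{o(1)}$.
\item[(c)] The theorem gives nothing for $n\geq\log m$. We do not know whether the exponent $(1+o(1))/t$ can be achieved classically for sets of that size.
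\end{enumerate}
\end{remarks}

The \emph{weight} of a scheme is the largest number of ones in a stored string. The adaptive quantum scheme of~\cite{DGPR} has weight $O(tn\log(m/n))$, because each level of its recursion writes at most $n$ non-zero words of length $O(\log(m/n))$. The scheme of Theorem~\ref{thm:main}, in contrast, fills whole tables with a pattern that depends on $S$. Our second result shows that a classical scheme cannot avoid this. It holds for large sets as well.

\begin{theorem}\label{thm:lower}
For every $t$ there is a constant $C$ with the following property. If $C\leq n\leq m$, then every classical $t$-probe scheme of space $s$ and weight $w$ satisfies, for all integers $1\leq p\leq t$,
\[
\frac mn\leq C\left[\left(\frac sn\right)^{p}+\left(\frac sn\right)^{t-p}\left(1+\frac wn\right)^{p}\right].
\]
\end{theorem}

Taking $p=\lceil t/2\rceil$, we get, for fixed $t$ and $n\geq C$,
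\begin{equation}\label{eq:sparse}
s=\Omega\left(\frac{n\,(m/n)^{1/\lceil t/2\rceil}}{1+w/n}\right).
\end{equation}
For even $t$ and weight $O(n\log(m/n))$, this is tight up to logarithmic factors (Lemma~\ref{lm:sparse}). Among schemes of this weight, therefore, quantum retrieval does halve the number of probes. Between the sparse and the dense case we have the following trade-off.

\begin{theorem}\label{thm:tradeoff}
Fix integers $k\geq2$ and $0\leq j\leq k-1$, and let $\beta=1-j/(k-1)$. Fix $n$, and consider classical schemes of space $O(m^{1/k})$ and weight $O(m^{\beta/k})$ as $m\to\infty$.
\begin{enumerate}
\item[(a)] There are such schemes with $k+j+2$ probes.
\item[(b)] If $n$ is large enough in terms of $k$, all such schemes need at least $k+j$ probes.
\end{enumerate}
\end{theorem}

In other words, for large fixed $n$, a classical memory of $s$ bits with at most about $s^\beta$ ones needs $(2-\beta)k+O(1)$ probes to do what $k$ quantum probes do.

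\subsection*{Earlier work and what our bounds add}

Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV} proved that $s(m,n,t)=\Omega(n(m/n)^{1/t})$ for fixed $t$, and gave schemes with exponent $4/(t+1)$. Radhakrishnan, Sen and Venkatesh~\cite{RSV} extended the lower bound to quantum probes. Alon and Feige~\cite{AF} studied $t\leq4$. Garg and Radhakrishnan~\cite{GR15,GR17} proved \eqref{eq:GRlower} and, for fixed odd $t\geq3$ and $n\leq m^{1-\epsilon}$, the bound
\[ s(m,n,t)=O\left(n\,(m/n)^{2/(t+1)}\log m\right). \]
Their non-adaptive schemes have exponent $2/(t-1)$, and Baig, Kumar, Saw and Tripathi~\cite{BKST} recently removed the logarithmic factor from that bound. Quantum probes were first shown to help in~\cite{DPR}.

\medskip\noindent\emph{Small sets:} Exponents close to $1/t$ were known when $t$ is large compared to $\log n$ \cite{RSS,LMNR,DRV}. For example, Lewenstein, Munro, Nicholson and Raman~\cite{LMNR} obtain the exponent $1/(t-\min\{2\lfloor\log n\rfloor,\,n-3/2\})$. In Theorem~\ref{thm:main} the exponent does not depend on $n$ at all.

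\medskip\noindent\emph{The new idea:} Let $s$ be about $m^{1/k}$. A tree of $k+1$ probes at random addresses can be made to answer correctly on any small collection of elements~\cite{AF,GR15}. The difficulty is to reject all the others. If unused cells could hold a third symbol, ``blank'', nearly every other element would read a blank and could be rejected. The scheme of~\cite{GR15} spends about $k$ further probes on this rejection. We spend one. Our addresses are integer vectors, and each unused cell stores the side of a hyperplane on which its address lies. One probe, at a signed sum of the addresses visited, then tells whether any of them was unused.

\medskip\noindent\emph{Borrowed tools:} Lemmas~\ref{lm:expander} and~\ref{lm:hall}, and the idea of treating a few surviving non-members separately, come from~\cite{AF,GR15}. Using convexity in a high-dimensional grid to force an equality is in the spirit of Behrend~\cite{Behrend}. Lemma~\ref{lm:count} adapts the random-order proof of Bollob\'as's set-pair inequality~\cite{Bollobas}.

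\section*{AI statement}
The results and the text of this paper were produced by an AI system.

\section{Preliminaries}

Logarithms are to base $2$. The letter $S$ always denotes a subset of $[m]$ of size at most $n$. For a binary string $z$, we write $z_{<i}$ for $z_1\cdots z_{i-1}$.

\begin{definition}[Classical schemes]
A \emph{$t$-probe scheme of space $s$} consists of a map $S\mapsto y_S\in\{0,1\}^s$ and, for each $a\in[m]$, a decision tree of depth at most $t$ on $s$ variables. The tree for $a$ must output $1$ on $y_S$ if and only if $a\in S$. The \emph{weight} of the scheme is the maximum Hamming weight of $y_S$.
\end{definition}

\begin{remark}
Suppose a deterministic data structure supports insertions that change at most $u$ bits each. Complement the cells that hold $1$ when the set is empty. The result is a scheme of weight at most $nu$. So \eqref{eq:sparse} also holds for such data structures, with $u$ in place of $w/n$.
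\end{remark}

\subsection{Expander graphs}

Fix $k\geq1$ and a set $X$ of $N$ \emph{addresses}. A \emph{node} is a binary string of length at most $k$; there are $d=2^{k+1}-1$ of them. Nodes of length $k$ are \emph{leaves}, and the others are \emph{inner nodes}. A \emph{cell} is a pair $(v,x)$ of a node and an address. A \emph{tree memory} $M$ assigns a bit $M[v,x]$ to each cell.

An \emph{address map} $c$ gives an address $c(a,v)\in X$ to each element $a\in[m]$ and node $v$. The \emph{walk} of $a$ in $M$ reads, for $i=1,\ldots,k$, the bit
\[ z_i=M[z_{<i},\,c(a,z_{<i})]. \]
It ends at the leaf $z=z_1\cdots z_k$. The \emph{value} of $a$ is $M[z,c(a,z)]$.

For $A\subseteq[m]$, let $\Gamma(A)$ be the set of all cells $(v,c(a,v))$ with $a\in A$. The map $c$ is \emph{$r$-expanding} if $|\Gamma(A)|\geq(d-k)|A|$ whenever $|A|\leq r$. The address map is a fixed part of the query algorithm and does not depend on $S$.

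\begin{lemma}\label{lm:expander}
If $N\geq30d\,m^{1/k}r^{1-1/k}$, then a uniformly random address map is $r$-expanding with probability at least $2/3$.
\end{lemma}
\begin{proof}
Fix $A$ of size $j\leq r$ and reveal its $jd$ cells one at a time. Each repeats an earlier cell with conditional probability at most $j/N$. If $A$ fails to expand, there are at least $kj$ repeats. So some set of size $j$ fails with probability at most
\[
\binom mj\binom{jd}{kj}\left(\frac jN\right)^{kj}
\leq\left[\frac{em}{j}\left(\frac{edj}{N}\right)^k\right]^j
\leq\left[e\left(\frac e{30}\right)^k\right]^j\leq4^{-j}.
\]
The sum over $j\geq1$ is at most $1/3$.
\end{proof}

\begin{lemma}\label{lm:hall}
Let $c$ be $r$-expanding, let $|A|\leq r$, and let $f:A\to\{0,1\}$. Then there is a tree memory in which every $a\in A$ has value $f(a)$.
\end{lemma}
\begin{proof}
For each $a\in A$ and each leaf $z$, we must avoid one assignment to the $k+1$ cells of $a$ on the path to $z$, namely the one that leads to $z$ and gives the value $1-f(a)$.

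Take any set $P$ of pairs $(a,z)$, and suppose it involves $j$ elements. If $a$ occurs in $p_a\geq1$ pairs, its paths contain $p_a$ leaves and at least $k$ inner nodes. Listing the corresponding cells for all $j$ elements gives a list of length at least $|P|+kj$. By expansion the full list of $jd$ cells has at most $kj$ repeats, and so does this sublist. Hence $P$ involves at least $|P|$ distinct cells.

By Hall's theorem, we can give each pair one of its cells, all different. Set that cell to differ from the assignment to be avoided.
\end{proof}

Suppose now that a fixed rule assigns to each $S$ a set $T_S\subseteq X$, which may depend on the addresses of the elements of $S$ but on no other addresses. Call $b\notin S$ a \emph{suspect} for $S$ if there is a leaf $z$ such that
\begin{enumerate}
\item[(i)] $c(b,z_{<i})\in T_S$ for $i=1,\ldots,k$, and
\item[(ii)] $c(b,z)=c(a,z)$ for some $a\in S$.
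\end{enumerate}

\begin{lemma}\label{lm:suspects}
Suppose $N\geq N_0:=120dkn\,m^{1/k}$, and that the rule always gives $|T_S|^{2k}\leq N$. Then there is an address map with the following property. For every $S$ there is a tree memory $M^*$ in which all elements of $S$ have value $1$ and all suspects for $S$ have value $0$.
\end{lemma}
\begin{proof}
Choose $c$ at random. By Lemma~\ref{lm:expander}, it is $4kn$-expanding with probability at least $2/3$.

Fix $S$ and the addresses of its elements. The other elements are then suspects independently. Since $N^k\geq2^knm$, the expected number of suspects is at most
\[ m\,2^k\left(\frac{|T_S|}{N}\right)^k\frac nN\leq\frac{|T_S|^k}{N}\leq N^{-1/2}. \]
So there are $2kn+2$ or more suspects with probability at most $N^{-kn-1}$. There are at most $(m+1)^n\leq N^{kn}$ sets $S$. Thus, with probability at least $1-1/N$, every $S$ has at most $2kn+1$ suspects.

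Fix a map with both properties. As $n+2kn+1\leq4kn$, Lemma~\ref{lm:hall} applies to $S$ together with its suspects.
\end{proof}

\section{The schemes}

The following lemma takes the place of the blank symbol. Think of the vectors in $U$ as the addresses in use, whose cells may hold any bits we like.

\begin{lemma}\label{lm:signs}
Let $V\subseteq\mathbb R^D$ be finite and let $U$ be a linear subspace of $\mathbb R^D$. There is a map $\chi:V\setminus U\to\{0,1\}$ with the following property. Let $u_1,\ldots,u_k\in V$ and $z\in\{0,1\}^k$, and suppose that $z_i=\chi(u_i)$ whenever $u_i\notin U$. Then
\[ \sum_{i=1}^k(2z_i-1)u_i\in U\quad\Longrightarrow\quad u_1,\ldots,u_k\in U. \]
\end{lemma}
\begin{proof}
Consider the real vector space of linear functionals that vanish on $U$. For each $u\in V\setminus U$, those that also vanish at $u$ form a proper subspace. Finitely many proper subspaces do not cover the space. So some functional $\phi$ vanishes on $U$ and at no point of $V\setminus U$.

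Let $\chi(u)=1$ if $\phi(u)>0$, and $\chi(u)=0$ if $\phi(u)<0$. Then $(2z_i-1)\phi(u_i)=|\phi(u_i)|$ for every $i$; for $u_i\in U$ both sides are zero. If the signed sum lies in $U$, applying $\phi$ gives $\sum_i|\phi(u_i)|=0$.
\end{proof}

\subsection{The scheme with two extra probes}\label{sec:main}

Let $D=4nk^2$, and let $q$ be the least integer with $q^D\geq N_0$. Take
\[ X=\{0,1,\ldots,q-1\}^D. \]
Then $q\geq2$ and $N=q^D\leq2^DN_0$.

We do not know in advance which walks the elements of $S$ will follow, so we allow for all of them. For each map $\pi:S\to\{0,1\}^k$, let
\[ U_\pi=\operatorname{span}_{\mathbb R}\{c(a,\pi(a)_{<i}):a\in S,\ 1\leq i\leq k\}, \]
and let $T_S=X\cap\bigcup_\pi U_\pi$. The space $U_\pi$ has dimension at most $kn$, so its projection onto some $kn$ coordinates is injective. It therefore contains at most $q^{kn}$ points of $X$. Hence $|T_S|\leq2^{kn}q^{kn}\leq q^{2kn}$ and $|T_S|^{2k}\leq N$. Fix the address map given by Lemma~\ref{lm:suspects}.

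The stored string consists of a tree memory $M$ and a table $M'$ indexed by the integer vectors in $(-kq,kq)^D$.

\begin{description}
\item[The query for $a$:] Follow the walk of $a$ in $M$ to a leaf $z$. Compute the \emph{checksum}
\[ \sigma(a,z)=\sum_{i=1}^k(2z_i-1)\,c(a,z_{<i}). \]
Return $M[z,c(a,z)]\wedge M'[\sigma(a,z)]$. This takes $k+2$ probes.

\item[Storing $S$:] Take the memory $M^*$ of Lemma~\ref{lm:suspects}. For $a\in S$, let $\pi(a)$ be the leaf that $a$ reaches in $M^*$. Let $U=U_\pi$, and let $\chi$ be given by Lemma~\ref{lm:signs} for $X$ and $U$. For every inner node $v$, set
\[ M[v,x]=\begin{cases}M^*[v,x]&\text{if }x\in U,\\ \chi(x)&\text{if }x\notin U.\end{cases} \]
For each $a\in S$, set $M[\pi(a),c(a,\pi(a))]=1$ and $M'[\sigma(a,\pi(a))]=1$. All other leaf cells, and all other cells of $M'$, hold $0$.
\end{description}

Let $a\in S$. The inner addresses on its walk in $M^*$ lie in $U$, so it follows the same walk in $M$. Its last two probes return $1$, and it is accepted.

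Conversely, suppose $b$ is accepted, and let $z$ be the leaf it reaches. Since $M'[\sigma(b,z)]=1$, its checksum equals that of an element of $S$, and so lies in $U$. By Lemma~\ref{lm:signs}, all $k$ inner addresses on its walk lie in $U$. They therefore lie in $T_S$, and $b$ reaches the same leaf $z$ in $M^*$.

Since $M[z,c(b,z)]=1$, there is an $a\in S$ with $\pi(a)=z$ and $c(a,z)=c(b,z)$. So in $M^*$ the elements $a$ and $b$ end at the same cell, and $b$ has value $1$. If $b$ were not in $S$, it would be a suspect and would have value $0$. Hence $b\in S$. We have shown the following.

\begin{lemma}\label{lm:main}
For all $k\geq1$, there is a $(k+2)$-probe scheme of space at most $(d+(2k)^D)\,2^DN_0$, where $D=4nk^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=t-2$ in Lemma~\ref{lm:main}, and recall that $d<2^{k+1}$ and $N_0=120dkn\,m^{1/k}$.
\end{proof}

\subsection{Trading probes for weight}

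To reduce the weight, we apply the checksum to only a part of each address and check the rest directly.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
We may assume that $m$ is large in terms of $n$ and $k$. Let $D=4nk^2$, let $q$ be the least integer with $q^{D(k-1)}\geq N_0$, and put $Q=q^D$. Take
\[ V=\{0,\ldots,q^{k-1-j}-1\}^D,\qquad X=V\times[Q]^j. \]
Thus an address consists of a \emph{vector} and $j$ \emph{tags}. We have $N=Q^{k-1}=O(m^{1/k})$ and $|V|=N^\beta$.

Define $U_\pi$ and $\sigma$ as in Section~\ref{sec:main}, using only the vectors. Let $G\subseteq[Q]$ be the set of all tags that occur in addresses of elements of $S$, so that $|G|\leq kdn$. Let $T_S=(V\cap\bigcup_\pi U_\pi)\times G^j$. For large $m$,
\[ |T_S|\leq2^{kn}q^{(k-1)kn}(kdn)^j\leq q^{2(k-1)kn}=N^{1/(2k)}. \]
So Lemma~\ref{lm:suspects} applies, and gives us $c$ and $M^*$. Define $\pi$ and $U$ as before, and take $\chi$ from Lemma~\ref{lm:signs} for $V$ and $U$.

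The query follows the walk, visiting inner addresses $x_1,\ldots,x_k$. It then returns the conjunction of $j+2$ bits:
\begin{itemize}
\item the leaf cell;
\item the cell of a table $M'$ indexed by the checksum together with the tags of $x_k$;
\item for $i=1,\ldots,j$, the cell of a table $L_i$ indexed by the $i$-th tags of $x_1,\ldots,x_{k-1}$.
\end{itemize}
The table $M'$ has at most $(2k)^DN$ cells and each $L_i$ has $N$ cells, so the space is $O(m^{1/k})$.

To store $S$, fill the inner cell with address $(u,\tau)\in V\times[Q]^j$ as follows. If $\tau\notin G^j$, write $0$. If $\tau\in G^j$ and $u\in U$, copy $M^*$. Otherwise write $\chi(u)$. In the leaves, in $M'$ and in the $L_i$, write $1$ exactly in the cells probed by the elements of $S$. The weight is at most $d|V|(kdn)^j+(j+2)n=O(m^{\beta/k})$.

The elements of $S$ follow their walks in $M^*$ and are accepted. If $b$ is accepted, the probes into $M'$ and the $L_i$ show that all tags of its inner addresses lie in $G$. So Lemma~\ref{lm:signs} applies to the bits it read. Its checksum lies in $U$, and hence all the vectors of its inner addresses do too. These addresses are therefore in $T_S$, and $b$ follows the same walk in $M^*$. As in Section~\ref{sec:main}, the leaf probe now shows that $b\in S$.
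\end{proof}

\subsection{A sparse scheme for all set sizes}

The next lemma shows that \eqref{eq:sparse} is nearly tight for even $t$. It is the scheme of~\cite{GR15} with one more probe.

\begin{lemma}\label{lm:sparse}
For fixed $k$ and all $n\leq m/2$, there is a $2k$-probe scheme of space $O(n(m/n)^{1/k}\log(m/n))$ and weight $O(n\log(m/n))$.
\end{lemma}
\begin{proof}
Let $R=\lceil6n\log(em/n)\rceil$, $r=n+R$ and $N=\lceil30dm^{1/k}r^{1-1/k}\rceil$. Use a tree memory with a random address map. Add $k-1$ tables of size $N$, in each of which every element has one random cell. A query returns the conjunction of the element's value and these $k-1$ bits.

Say that $b\notin S$ \emph{survives} if it shares each of these $k-1$ cells, and at least one leaf cell, with elements of $S$. Given the cells of $S$, elements survive independently, and the expected number of survivors is at most $m2^k(n/N)^k\leq n$. So some $S$ has $R$ or more survivors with probability at most $(em/n)^n(en/R)^R<1/3$. By Lemma~\ref{lm:expander}, we can fix the choices so that this does not happen and the address map is $r$-expanding.

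Use Lemma~\ref{lm:hall} to give value $1$ to $S$ and value $0$ to the survivors. Then reset to $0$ every cell that none of these elements reads. In the added tables, write $1$ exactly in the cells of $S$. An element that is neither in $S$ nor a survivor reads a $0$ at its leaf or in an added table. The weight is at most $2kr$.
\end{proof}

\section{The lower bound via recursive sampling}

Fix a $t$-probe scheme of space $s$ and weight $w$, and fix $p$. There are at least $2^n$ sets to store, so $s\geq n$. By adding dummy probes we may assume that all decision trees are complete and have depth $t$. In this section, $c(a,v)\in[s]$ is the cell that $a$ probes after reading the string $v$.

Call a set $A$ \emph{deep} if there is an $S\supseteq A$ such that every element of $A$ reads at least $p$ zeros from $y_S$. Subsets of deep sets are deep. We first show that a scheme of small weight has few deep sets. We then construct a random set that resembles a uniform sample and yet must contain a large deep subset.

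\subsection{Counting deep sets}

\begin{lemma}\label{lm:count}
For $1\leq j\leq n$, the number of deep sets of size $j$ is at most
\[ \left[(3en/j)^{t+1}\,(s/n)^{t-p}\,(1+w/n)^p\right]^j. \]
\end{lemma}
\begin{proof}
For each such set $A$, fix a witness $S(A)$, and let $Y_A$ be the set of ones of $y_{S(A)}$. Run the queries for $A$ on this string. Let $Z_A$ be the set of cells where the elements of $A$ read their first $p$ zeros. Let $P_A$ be the set of (cell, bit) pairs seen in their other probes. Then $|Z_A|\leq pj$, $|P_A|\leq(t-p)j$ and $Z_A\cap Y_A=\emptyset$.

Consider the sets $A$ that have a given value of $P_A$. Order the cells at random, and call $A$ \emph{early} if all of $Z_A$ precedes all of $Y_A$. Each $A$ is early with probability at least $1/\binom{w+pj}{pj}$.

Among the early sets, choose the set $A$ for which $Z_A$ ends latest. For every early $A'$ we then have $Z_{A'}\cap Y_A=\emptyset$. Since also $P_{A'}=P_A$, the string $y_{S(A)}$ agrees with $y_{S(A')}$ on every cell that $A'$ reads in the latter. Hence $A'\subseteq S(A)$. So at most $\binom nj$ sets are early in any order.

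Taking expectations and summing over the possible values of $P_A$, we see that the number of deep sets of size $j$ is at most
\[
\binom{2s+(t-p)j}{(t-p)j}\binom{w+pj}{pj}\binom nj
\leq\left[\left(\frac{3es}{j}\right)^{t-p}\left(e+\frac{ew}{j}\right)^p\frac{en}{j}\right]^j .
\]
The lemma follows, since $1+w/j\leq(n/j)(1+w/n)$.
\end{proof}

\subsection{The hard set}

The \emph{truncated algorithm} runs the query algorithm, but stops and answers $0$ as soon as it has read $p$ zeros. Its nodes are the strings of length at most $t$ in which no proper prefix has $p$ zeros. A node is \emph{terminal} if it has length $t$ or has $p$ zeros. Let $g\leq2^t$ be the number of terminals, and $g_v$ the number at or below $v$.

Let $K$ be a large integer depending only on $t$. We assume $n\geq K^{g+1}$ and set
\[ \ell=\lfloor n/K^{g+1}\rfloor,\qquad \ell_i=K^i\ell\quad(1\leq i\leq g). \]
Then $\sum_i\ell_i\leq n$ and $n/\ell\leq2K^{g+1}$.

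We visit the nodes depth first, taking $v1$ before $v0$. A node $v$ receives a distribution $\mu_v$ on $[m]$ and returns a random distribution $\rho_v$, supported on the elements sampled at or below $v$. The root receives the uniform distribution $\mu$, and we write $\rho$ for what it returns.

\begin{description}
\item[At the $i$-th terminal $v$:] Draw $\ell_i$ independent samples from $\mu_v$. Return their empirical distribution.
\item[At any other node $v$:] Let $R_v$ be the random operation that replaces an element $a$ in the support of $\mu_v$ by a sample $b$ from $\mu_v$ conditioned on $c(b,v)=c(a,v)$. It leaves other elements unchanged. Pass $\mu_{v1}=\mu_v$ to $v1$. Then pass $\mu_{v0}=\rho_{v1}R_v$ to $v0$. Return $\rho_v=(\rho_{v1}+\rho_{v0})/2$.
\end{description}

The purpose is as follows. The samples below $v1$ defeat that subtree, so the memory must divert many of them by writing zeros in their cells at $v$. But the samples below $v0$ are drawn from exactly these cells.

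Call $F:[m]^\ell\to\mathbb R$ \emph{Lipschitz} if changing one argument changes $F$ by at most $1/\ell$. For a distribution $\nu$, write $F(\nu)$ for the mean of $F$ on $\ell$ independent samples from $\nu$.

\begin{lemma}\label{lm:uniform}
Condition on everything that happens before $v$ is entered. Then $\E\rho_v=\mu_v$, and $|\E F(\rho_v)-F(\mu_v)|\leq g_v/K$ for every Lipschitz $F$. If $v$ is not terminal, both statements also hold with $\mu_{v0}$ in place of $\rho_v$.
\end{lemma}
\begin{proof}
At a terminal, $\E\rho_v=\mu_v$ is clear. To sample $\ell$ times from $\rho_v$, pick $\ell$ independent indices in $[\ell_i]$. Replacing each repeated index by a fresh sample gives $\ell$ independent samples from $\mu_v$. The expected number of replacements is at most $\ell^2/\ell_i\leq\ell/K$, which proves the bound.

For the inductive step, let $R$ be any fixed random operation on $[m]$. Applying $R$ independently to each argument of $F$ and averaging gives a Lipschitz function $F_R$ with $F_R(\nu)=F(\nu R)$. Since $\mu_vR_v=\mu_v$, the statements for $\mu_{v0}$ follow from those for $\rho_{v1}$. It also follows that $\E\rho_v=\mu_v$.

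Now condition on everything before $v0$ is entered. The map $\nu\mapsto(\rho_{v1}+\nu)/2$ is then given by a fixed random operation. So the conditional mean of $F(\rho_v)$ is within $g_{v0}/K$ of
\[ F\bigl((\rho_{v1}+\mu_{v0})/2\bigr)=F\bigl(\rho_{v1}(I+R_v)/2\bigr), \]
where $I$ is the identity. The mean of the right side is in turn within $g_{v1}/K$ of $F(\mu_v(I+R_v)/2)=F(\mu_v)$.
\end{proof}

Each passage to a child $v0$ concentrates the distribution by a factor of about $s/n$. This is the source of the term $(s/n)^p$ in Theorem~\ref{thm:lower}.

\begin{lemma}\label{lm:repeats}
Let $\Lambda=Ks/\ell$ and suppose $m\geq Kn(2\Lambda)^p$. Then any given sample coincides with another sample of the same terminal with probability at most $\delta=(2t(g+4)+1)/K$.
\end{lemma}
\begin{proof}
Let $v$ be a non-terminal node, and condition on everything before it is entered. Let $\bar\mu$ and $\bar\nu$ be the distributions of $c(a,v)$ when $a$ is drawn from $\mu_v$ and from $\mu_{v0}$, respectively. On the support of $\mu_v$ we have $\mu_{v0}(a)/\mu_v(a)=\bar\nu(x)/\bar\mu(x)$, where $x=c(a,v)$.

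Given $a_1,\ldots,a_\ell$, let $n_x$ be the number of $i$ with $c(a_i,v)=x$. The function
\[ F=\frac1\ell\sum_{x\in[s]}\bigl(n_x-Ks\bar\mu(x)\bigr)^+ \]
is Lipschitz. Cells with $Ks\bar\mu(x)<2$ contribute at most their total mass, which is at most $2/K$, to $F(\mu_v)$. For the other cells we use $(n_x-b)^+\leq2n_x(n_x-1)/b$, valid for $b\geq2$. They contribute at most $\sum_x2\ell\bar\mu(x)/(Ks)\leq2/K$. So $F(\mu_v)\leq4/K$.

On the other hand, by Jensen's inequality,
\[
F(\mu_{v0})\geq\sum_x\bigl(\bar\nu(x)-\Lambda\bar\mu(x)\bigr)^+\geq\frac12\,\mu_{v0}(B_v),
\quad\text{where } B_v=\{a:\mu_{v0}(a)>2\Lambda\mu_v(a)\}.
\]
Lemma~\ref{lm:uniform} now gives $\E\mu_{v0}(B_v)\leq2(g+4)/K$.

Let $a$ be a sample at a terminal $z$ at or below $v0$. By Lemma~\ref{lm:uniform}, applied along the path from $v0$ to $z$, the distribution of $a$ given everything before $v0$ is entered is $\mu_{v0}$. So $a\in B_v$ with probability at most $2(g+4)/K$.

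The string $z$ has at most $p$ zeros. Hence, except with probability $2t(g+4)/K$, we have $\mu_z(a)\leq(2\Lambda)^p/m\leq1/(Kn)$. In that case, one of the other samples at $z$ equals $a$ with probability at most $1/K$.
\end{proof}

Let $f:[m]\to\{0,1\}$ be uniformly random and independent of the samples. For $y\in\{0,1\}^s$, let $\Err_y(v)$ be the set of $a$ for which the truncated algorithm, started at node $v$ on memory $y$, does not answer $f(a)$. Define
\[ \kappa_h(\eta)=(\eta/8)^{\gamma_h},\qquad\text{where }\gamma_0=1\text{ and }\gamma_h=5\gamma_{h-1}^2, \]
and let $\eta_0=\kappa_t(1)$. This is a positive constant that depends only on $t$.

\begin{lemma}\label{lm:errors}
Suppose $K$ is large enough in terms of $t$, and $m\geq Kn(2\Lambda)^p$. With probability at least $1/2$, every $y\in\{0,1\}^s$ satisfies $\rho(\Err_y(\mathrm{root}))\geq\eta_0$.
\end{lemma}
\begin{proof}
There are too many strings $y$ for a union bound. We instead define for each node $v$ a small family $\mathcal W_v$ of subsets of $[m]$, determined before $v$ is entered.

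\medskip\noindent\emph{The families.} The root has the family $\{[m]\}$. Let $v$ be non-terminal and $W\in\mathcal W_v$. A \emph{fibre} is a set of the form $\{a:c(a,v)=x\}$.
\begin{itemize}
\item Let $W^+$ be the part of $W$ lying in fibres $\Phi$ with $\mu_v(W\cap\Phi)\geq\frac12\mu_v(W)\mu_v(\Phi)$. Then $\mu_v(W^+)\geq\mu_v(W)/2$. Put $W^+$ in $\mathcal W_{v1}$.
\item For each subset $H$ of $\{c(a,v):a\text{ is sampled at or below }v1\}$, put the set $W_H=\{a\in W:c(a,v)\in H\}$ in $\mathcal W_{v0}$.
\end{itemize}
Let $z$ be the $i$-th terminal. The subtrees at $v1$, over all prefixes $v0$ of $z$, are disjoint and are visited before $z$. Therefore $|\mathcal W_z|\leq2^{\ell_1+\cdots+\ell_{i-1}}\leq2^{2\ell_i/K}$.

\medskip\noindent\emph{The terminals.} For a terminal $z$, the set $\Err_y(z)$ does not depend on $y$. We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:terminal}
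\rho_z(W\cap\Err_y(z))\geq\mu_z(W)/8
\quad\text{for all terminals $z$ and all $W\in\mathcal W_z$ with $\mu_z(W)\geq\eta_0$.}
\end{equation}
Let $z$ be the $i$-th terminal. By Lemma~\ref{lm:repeats} and Markov's inequality, at most $\eta_0\ell_i/4$ of its samples are repeated, except with probability $4\delta/\eta_0$.

Fix $W\in\mathcal W_z$ with $\eta=\mu_z(W)\geq\eta_0$. By Hoeffding's inequality, at least $(\eta-\eta_0/4)\ell_i$ samples fall in $W$, except with probability $\exp(-\eta_0^2\ell_i/8)$. If both events hold, the samples include at least $\eta\ell_i/2$ distinct elements of $W$. Over the choice of $f$, these lie in $\Err_y(z)$ independently with probability $1/2$. So at least a quarter of them do, except with probability $\exp(-\eta_0\ell_i/16)$.

Thus \eqref{eq:terminal} fails with probability at most
\[ \sum_{i=1}^g\left(\frac{4\delta}{\eta_0}+2^{2\ell_i/K}\cdot2\exp(-\eta_0^2\ell_i/16)\right). \]
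Since $\ell_i\geq K$, this is at most $1/2$ for large $K$.

\medskip\noindent\emph{The induction.} Assume \eqref{eq:terminal} and fix $y$. We prove the following by induction on $h=t-|v|$:
\begin{quote}
If $W\in\mathcal W_v$, $\eta=\mu_v(W)$ and $\kappa_h(\eta)\geq\eta_0$, then $\rho_v(W\cap\Err_y(v))\geq\kappa_h(\eta)$.
\end{quote}
At the root this is the lemma. At a terminal it follows from \eqref{eq:terminal}, because $\eta/8\geq\kappa_h(\eta)\geq\eta_0$.

Let $v$ be non-terminal. Put $\gamma=\gamma_{h-1}$ and $\kappa=\kappa_{h-1}(\eta/2)$, so that $\kappa\geq(\eta/8)^{2\gamma}$. Then
\begin{equation}\label{eq:kappa}
\frac\kappa4\geq(\eta/8)^{2\gamma+1}\geq\kappa_h(\eta),
\qquad
\frac12\,\kappa_{h-1}(\kappa\eta/4)\geq(\eta/8)^{2\gamma^2+2\gamma+1}\geq\kappa_h(\eta).
\end{equation}
In particular, the induction hypothesis is available in both places where we use it. Applied to $W^+$, it shows that $B=W^+\cap\Err_y(v1)$ has $\rho_{v1}(B)\geq\kappa$.

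Suppose first that the elements of $B$ that read $1$ at $v$ have $\rho_{v1}$-mass at least $\kappa/2$. They lie in $W\cap\Err_y(v)$, which therefore has $\rho_v$-mass at least $\kappa/4$.

Otherwise, the elements of $B$ that read $0$ at $v$ have $\rho_{v1}$-mass at least $\kappa/2$. Let $H$ consist of the cells $c(a,v)$ that hold $0$ in $y$, over all $a$ sampled at or below $v1$. By the definition of $W^+$, the operation $R_v$ sends each sampled element of $B$ that reads $0$ into $W_H$ with probability at least $\eta/2$. So $\mu_{v0}(W_H)\geq\kappa\eta/4$. By induction,
\[ \rho_{v0}(W_H\cap\Err_y(v0))\geq\kappa_{h-1}(\kappa\eta/4). \]
All elements of $W_H$ read $0$ at $v$, so this set is contained in $W\cap\Err_y(v)$. The latter therefore has $\rho_v$-mass at least $\frac12\kappa_{h-1}(\kappa\eta/4)$.

In both cases \eqref{eq:kappa} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
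Choose $K$ large enough for Lemma~\ref{lm:errors}, and so that $(g+3)/K<\eta_0/2$. Let $j=\lceil\ell/K\rceil$. The ratios $n/\ell$ and $n/j$ are bounded in terms of $t$. So if the inequality of the theorem fails for a large enough $C\geq K^{g+1}$, then
\begin{equation}\label{eq:assume}
m\geq Kn(2\Lambda)^p
\qquad\text{and}\qquad
m\geq Kn\,(3en/j)^{t+1}(s/n)^{t-p}(1+w/n)^p.
\end{equation}
We derive a contradiction using the Lipschitz function
\[ F(a_1,\ldots,a_\ell)=\frac1\ell\,\max_{A\text{ deep}}\,|\{i:a_i\in A\}|. \]

Let $S$ be the set of sampled elements $a$ with $f(a)=1$; it has size at most $n$. On $y_S$, the original algorithm answers $f(a)$ for every sampled $a$. If the truncated algorithm answers differently, then $a\in S$ and $a$ reads at least $p$ zeros. So the sampled elements of $\Err_{y_S}(\mathrm{root})$ form a deep set. By Lemma~\ref{lm:errors}, this set has $\rho$-mass at least $\eta_0$ with probability at least $1/2$. Hence $\E F(\rho)\geq\eta_0/2$.

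Now take $\ell$ independent uniform samples. They contain a given set of size $j$ with probability at most $(n/m)^j$. By Lemma~\ref{lm:count} and \eqref{eq:assume}, they contain some deep set of size $j$ with probability at most $1/K$. If they contain none, then $\ell F$ is at most $j-1\leq\ell/K$ plus the number of repeated samples. The expected number of repeated samples is at most $\ell^2/m\leq\ell/K$. Hence $F(\mu)\leq3/K$.

Lemma~\ref{lm:uniform} now gives $\eta_0/2\leq(g+3)/K$, contrary to the choice of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
Suppose $t=k+j-1$ probes suffice. Apply Theorem~\ref{thm:lower} with $p=k-1$. Since $n$ is fixed and $\beta(k-1)=k-1-j$, we get
\[ m=O\left(s^{k-1}+s^j(1+w)^{k-1}\right)=O\left(m^{(k-1)/k}\right), \]
which is false for large $m$.
\end{proof}

\end{document}
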